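# Sublinear-Time Probabilistic Truth Discovery and Tight Bounds for General 1-Center Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic truth discovery asks for the most likely true vector, given reports from sources of unknown reliability. Li, Xu and Ye reduced it to minimizing $\sum_i f(\|x-p_i\|)$ over $x\in\mathbb R^d$, where the cost $f$ is monotone and grows with degree $\alpha$ but need not be convex. For all such costs they gave a $(1+\epsilon)$-approximation in time $O(2^{(1/\epsilon)^{O(1)}}d+n^2d)$. We reduce the time to $O_\alpha(d\,\epsilon^{-\max\{2,\alpha\}}+2^{O(\alpha/\epsilon)})$, which is independent of the number $n$ of sources. For this class of costs, the first term is optimal up to a constant factor, and the exponent in the second is optimal up to a constant factor under Gap-ETH. We also reduce the sample size in their core-set theorem from $O(\epsilon^{-3-\alpha}\log(1/\epsilon))$ to the tight bound $\Theta_\alpha(\epsilon^{-\max\{\alpha,1+\alpha/2\}})$.

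**Keywords:** geometric optimization, truth discovery, non-convex cost, sublinear algorithms

## 1 Introduction

Different sources often give different values for the same quantities. Averaging the reports lets a few bad sources move the answer arbitrarily far. Truth discovery methods therefore estimate the answer together with the reliability of each source. The resulting optimization problems are high-dimensional and usually non-convex.

**Weight-based Truth Discovery.** These models optimize over the answer and one weight per source. Ding, Gao and Xu [9] gave a $(1+\epsilon)$-approximation for an entropy-based objective. Huang, Ding and Xu [11] obtained one in near-quadratic time.

**Probabilistic Truth Discovery.** These models treat reports as noisy observations and maximize the likelihood. Xiao et al. [17] analyzed the convergence of an iterative method. Li, Xu and Ye [13] gave the first approximation scheme for the global optimum. Their algorithm handles a general class of 1-center problems, which includes truncated costs such as $\min\{\ell^2,B\}$. Extending Bădoiu, Har-Peled and Indyk [3], they show that the affine span of a small sample contains a good solution, and then search a grid in that span.

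Sublinear algorithms are known for particular convex costs. Cohen et al. [7] approximate the geometric median in time $O(d/\epsilon^2)$. For $f(\ell)=\ell^\alpha$, Cohen-Addad, Saulpic and Schwiegelshohn [8] show that $\tilde O(\epsilon^{-\alpha-3})$ samples suffice and that $\Omega(\epsilon^{1-\alpha})$ are necessary. For general objectives, Shenmaier [16] constructs a set of candidate centers whose size is polynomial in $n$, with a degree that grows with $1/\epsilon$.

### 1.1 Our Results

We treat the whole class of costs in [13]: continuous non-decreasing $f\ge0$ with $f(k\ell)\le k^\alpha f(\ell)$ for $k\ge1$. For every $\alpha\ge1$ we obtain the following bounds, up to factors depending only on $\alpha$.

| | Li, Xu and Ye [13] | This paper | Lower bound for the class |
|---|---|---|---|
| Time | $n^2d+2^{(1/\epsilon)^{O(1)}}d$ | $d\epsilon^{-\max\{2,\alpha\}}+2^{O(\alpha/\epsilon)}$ | $2^{\Omega(\alpha/\epsilon)}$ under Gap-ETH |
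| Coordinates read | $nd$ | $d\epsilon^{-\max\{2,\alpha\}}$ | matching |
| Samples whose span contains a solution | $\epsilon^{-3-\alpha}\log(1/\epsilon)$ | $\epsilon^{-\max\{\alpha,1+\alpha/2\}}$ | matching |

Truth discovery has $\alpha=2$, so its running time becomes $O(d/\epsilon^2)+2^{O(1/\epsilon)}$. The term $d/\epsilon^2$ is necessary for that particular cost. The exponential lower bound uses other costs in the class, and we do not claim it for the truth discovery cost.

### 1.2 Our Techniques

We replace the grid by a random walk. If the current solution is poor, some input points are farther from it than from the optimum, and a short move toward one of them approaches the optimum. This idea appears in [2,3,16]. Abbasi et al. [1] find such points by random sampling.

A direct analysis gives about $\epsilon^{-1}\log(1/\epsilon)$ moves, each guessed correctly with probability $\mathrm{poly}(\epsilon)$. We remove both resulting logarithms from the exponent. Each move is assigned a distance scale, and all guesses at one scale are charged to the share of the optimal cost near that scale. These shares sum to a constant.

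To remove the dependence on $n$, we prove that a uniform sample preserves near-optimal solutions. Here $f$ may vary on arbitrarily many scales, so a union bound over scales is too costly. We instead decompose the cost according to how many sample points are near the center, using density nets as in [5] and standard Gaussian comparison.

## 2 Problem Formulation and Main Results

### 2.1 Probabilistic Truth Discovery

In the model of [13], source $i$ reports $p_i\sim\mathcal N(x,\sigma_i^2I_d)$. The truth $x$ and the deviations $\sigma_i\ge\sigma_0$ are unknown. For fixed $x$, the likelihood is maximized by $\sigma_i=\max\{\sigma_0,\|x-p_i\|/\sqrt d\}$. After scaling to $\sigma_0=1/\sqrt d$ and removing constants, the negative log-likelihood becomes

$$\sum_{i=1}^n f_{truth}(\|x-p_i\|),\qquad f_{truth}(\ell)=\begin{cases}\ell^2&0\le\ell<1,\\1+\ln\ell^2&\ell\ge1.\end{cases}$$

The ratio $f_{truth}(\ell)/\ell^2$ is non-increasing, so Theorems 3 and 4 below apply with $\alpha=2$.

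**Theorem 1.** *Let $0<\epsilon\le1$. With probability at least $0.9$, a $(1+\epsilon)$-approximate solution of probabilistic truth discovery can be found in time $O(d/\epsilon^2)+2^{O(1/\epsilon)}$. For $d\ge2$ and small $\epsilon$, every algorithm with this guarantee reads $\Omega(d/\epsilon^2)$ coordinates on some input.*

## 3 Solution for General 1-Center Optimization Problem

### 3.1 General description of the algorithm

Let $P$ be a multiset of $n$ points in $\mathbb R^d$ and let $G(x)=\sum_{p\in P}f(\|x-p\|)$. We assume the following.

*Property 1 (Regularity).* $f$ is continuous, non-negative and non-decreasing.

*Property 2 (Sub-proportionality).* For a known $\alpha\ge1$, we have $f(k\ell)\le k^\alpha f(\ell)$ for all $k\ge1$ and $\ell\ge0$. The least such $\alpha$ is the *degree* of $f$.

*Property 3.* $f$ can be evaluated. Unlike [13], we do not need its inverse.

Running times count arithmetic operations (including square roots), evaluations of $f$, random draws and accesses to input coordinates. Constants in $O(\cdot)$ are absolute. Constants in $O_\alpha(\cdot)$ depend only on $\alpha$. So does the letter $C$, whose value may change between occurrences. Balls $B(x,r)$ are closed.

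Projection onto the convex hull of $P$ does not increase $G$, so $G$ has a minimizer $o$. Call $x$ *good* if $G(x)\le(1+\epsilon)G(o)$. Throughout, $0<\epsilon\le1$ and

$$\delta=\frac{\epsilon}{2\alpha},\qquad \bar G=G/n,\qquad A=\bar G(o),\qquad D_p=\|x-p\|,\qquad r_p=\|o-p\|.$$

The algorithm has four steps.

1. Draw $m=O_\alpha(\epsilon^{-\max\{2,\alpha\}})$ points of $P$ uniformly and independently.
2. Map them to dimension $O(m^2/\delta^2)$ by a sparse subspace embedding.
3. Run the walk below repeatedly on the embedded sample, and keep the best point visited.
4. That point is an affine combination of the embedded points. Return the same combination of the original points.

We describe the walk for an arbitrary instance $P$. Its state is a pair $(x,H)$, initially $(x_0,H_0)$, where $H$ is intended to bound $\|x-o\|$. A *scale* is a number $R=2^iH_0$ with $i\in\mathbb Z$. One *move* works as follows.

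**(a)** Stop if $G(x)=0$ or $H<\delta H_0/3$. For scales $R\ge H$, put

$$w(R)=\sum_{p:\,D_p\ge R/4}\frac{f(D_p)}{G(x)}\cdot\frac R{D_p},\qquad b(R)=\frac{16H^2}{\delta R^2}\,w(R).$$

Let $R_0$ be the largest such scale with $b(R_0)\ge1$. Stop if there is none.

**(b)** Draw an integer $j\ge0$ with probability $2^{-j-1}$, and set $R=2^{-j}R_0$. Stop if $R<H$.

**(c)** Among the points with $D_p\ge R/4$, draw $p$ with probability proportional to $f(D_p)/D_p$.

**(d)** Go to the state $x'=x+\dfrac{H^2}{RD_p}(p-x)$, $\;H'=H\sqrt{1-H^2/R^2}$.

*Remark 1.* We have $w(R)\le4$ and $w(R/2)\ge w(R)/2$. Hence $b(R)\le64H^2/(\delta R^2)\le64/\delta$ and $b(R/2)\ge2b(R)$. In particular, (a) needs to examine only $O(\log(2/\delta))$ scales.

### 3.2 The choice of R

For $0\le s\le t$ with $t>0$, Property 2 and Bernoulli's inequality give

$$f(t)-f(s)\le\alpha f(t)(1-s/t)\le\alpha f(t)(1-s^2/t^2).\tag{1}$$

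Define the *excess* of $p$ at $x$ as $\xi_p=1-r_p^2/D_p^2$ if $D_p>r_p$, and as $\xi_p=0$ otherwise.

**Lemma 1.** *If $x$ is not good, then $\sum_pf(D_p)\xi_p\ge\delta G(x)$. Moreover, some $p$ satisfies $r_p<D_p\le2\|x-o\|/\delta$.*

*Proof.* By (1), $\alpha\sum_pf(D_p)\xi_p\ge G(x)-G(o)\ge\epsilon G(x)/2>0$. So some $p$ has $\xi_p\ge\delta$. For this point, $\xi_p\le2(D_p-r_p)/D_p\le2\|x-o\|/D_p$. □

**Lemma 2.** *Suppose that $D_p>r_p$ and $\|x-o\|\le H\le\sqrt{D_p^2+r_p^2}$. Put $z_p=H/D_p$ and $\theta_p=(z_p+\xi_p/z_p)/2$. Then*

$$\sqrt{\xi_p}\le\theta_p\le1,\qquad z_p\le2\theta_p,\qquad \xi_p\le2z_p\theta_p.$$

*For $0\le\tau\le\theta_p$, the point $x'=x+\tau z_p(p-x)$ lies on the segment $[x,p]$ and satisfies $\|x'-o\|^2\le(1-\tau^2)H^2$.*

*Proof.* Let $\eta=\tau z_p$. Then $\eta\le\theta_pz_p=(H^2+D_p^2-r_p^2)/(2D_p^2)\le1$, and

$$\begin{aligned}\|x'-o\|^2&=(1-\eta)\|x-o\|^2+\eta r_p^2-\eta(1-\eta)D_p^2\\&\le H^2(1-2\tau\theta_p+\tau^2)\le H^2(1-\tau^2).\end{aligned}$$

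Taking $\tau=\theta_p$ shows that $\theta_p\le1$. The other inequalities follow from the definition of $\theta_p$. □

Let $\rho=\min_pr_p$. In the next two lemmas, assume that $G(o)>0$ and $0<\rho\le H_0\le\sqrt2\rho$. Call a state *live* if $x$ is not good and $\|x-o\|\le H\le H_0$. By Lemma 1, a live state satisfies

$$H\ge\delta\rho/2>\delta H_0/3.\tag{2}$$

**Lemma 3.** *Each live state has a scale $R\ge H$ with $b(R)\ge1$ such that, with probability at least $1/(2b(R)^3)$, the next move uses $R$ and achieves $\|x'-o\|\le H'$.*

*Proof.* Since $H^2\le2\rho^2$, Lemma 2 applies to every $p$ with $\xi_p>0$. Assign such a point to the scale $R$ with $\theta_p/2<H/R\le\theta_p$. Lemma 2 gives

$$R\ge H,\qquad D_p>R/4,\qquad \xi_p\le\frac{4H^2}{RD_p}.$$

It also shows, with $\tau=H/R$, that a move using this $R$ and $p$ achieves $\|x'-o\|\le H'$.

Let $q(R)$ be the probability that (c), run at scale $R$, draws a point assigned to $R$. Set $q(R)=0$ if $w(R)=0$. By Lemma 1,

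$$\delta\le\sum_p\frac{f(D_p)}{G(x)}\xi_p\le\sum_{R\ge H}\frac{4H^2}{R^2}w(R)q(R)=\frac\delta4\sum_{R\ge H}b(R)q(R).$$

By Remark 1, the scales with $b(R)<1$ contribute less than $2$ to the last sum. So $R_0$ exists, and the scales in $[H,R_0]$ contribute at least $2$. Hence some $R=2^{-j}R_0\ge H$ has $b(R)q(R)\ge2^{-j}$. Since also $b(R)\ge2^j$, the required probability is at least $2^{-j-1}q(R)\ge1/(2b(R)^3)$. □

Fix one such scale for every live state. Call a move from that state *correct* if it uses this scale and achieves $\|x'-o\|\le H'$. Its *price* is $\ln(2b(R)^3)$, which is at least $\ln2$. A correct move leads either to a good point or to a live state.

**Lemma 4.** *Every sequence of consecutive correct moves has total price at most $\Lambda=O(1/\delta+\alpha^2\log^2(2/\delta))$.*

*Proof.* Call a move *long* if $R<8\alpha H$, and *short* otherwise. A long move multiplies $H^2$ by at most $1-1/(64\alpha^2)$. By (2), there are $O(\alpha^2\log(2/\delta))$ long moves. Each has price $O(\log(2/\delta))$ by Remark 1.

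In a short move, every point counted in $w(R)$ has $D_p\ge2\alpha H$, so $|D_p-r_p|\le D_p/(2\alpha)$. Thus $D_p/2\le r_p\le3D_p/2$, and (1) gives $f(D_p)\le2f(r_p)$. Since $G(x)\ge G(o)$,

$$w(R)\le\bar w(R):=3\sum_{p:\,r_p\ge R/8}\frac{f(r_p)}{G(o)}\cdot\frac R{r_p}.$$

The function $\bar w$ does not depend on the state. Summing a geometric series for each $p$ gives $\sum_R\bar w(R)\le48$. Put $N_R=16\bar w(R)/\delta$.

A move at scale $R$ starts with $R^2/H^2\ge1$. Unless $H'=0$, which ends the sequence, it gives

$$\frac{R^2}{H'^2}=\frac{R^2/H^2}{1-H^2/R^2}\ge\frac{R^2}{H^2}+1.$$

No move increases $H$. Therefore the $k$-th short move at scale $R$ starts with $R^2/H^2\ge k$, and so has $1\le b(R)\le N_R/k$. The short moves at scale $R$ thus have total price at most

$$\sum_{1\le k\le N_R}\Big(\ln2+3\ln\frac{N_R}k\Big)\le N_R+3\int_0^{N_R}\ln\frac{N_R}t\,dt=4N_R.$$

Summing over $R$ gives $O(1/\delta)$. □

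**Lemma 5.** *With probability at least $0.99$, a good point can be found in time $O_\alpha(2^{O(\alpha/\epsilon)}n^3d)$. It is returned as an affine combination of $P$.*

*Proof.* Try every $x_0\in P$ and every $H_0=2^{-i/2}\|x_0-p\|>0$, where $p\in P$ and $i$ is an integer with $0\le i\le2\log_2(2/\delta)$. From each start, run $\lceil5e^\Lambda\rceil$ independent walks of at most $2\Lambda$ moves, maintaining affine coefficients. Return the best among the points of $P$ and the points visited. Since $\Lambda=O(\alpha/\epsilon)+O_\alpha(1)$, the time bound holds.

Let $x_0$ be an input point nearest to $o$, and suppose it is not good. Then $\rho>0$. Also $\|x_0-p\|\le2r_p$ for all $p$, so $G(x_0)\le2^\alpha G(o)$ and hence $G(o)>0$. Lemma 1 gives a point $p$ with $\rho<\|x_0-p\|\le2\rho/\delta$. So one of the starts has $\rho\le H_0\le\sqrt2\rho$ and is live.

For a live state $s$, let $V(s)\le\Lambda$ be the largest total price of a sequence of correct moves from $s$. Such sequences have at most $2\Lambda$ moves. By Lemma 3 and induction on their maximum length, the walk from $s$ reaches a good point through correct moves with probability at least $e^{-V(s)}$. Hence all repetitions fail with probability at most $e^{-5}$. □

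### 3.3 The choice of m

Let $g_1,g_2,\dots$ be independent standard Gaussians. We use Doob's maximal inequality and three other standard facts [4,12].

- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(X_x-X_y)^2\le\mathbb E(Y_x-Y_y)^2$ for all $x,y$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Concentration.* If $Z_1,\dots,Z_N$ are $\lambda$-Lipschitz functions of $(g_i)$, then each has variance at most $\lambda^2$, and $\mathbb E\max_k(Z_k-\mathbb EZ_k)_+\le\lambda\sqrt{2\ln(N+1)}$.
- *Symmetrization.* For i.i.d. points $p_i$ and a class of functions $h$, we have $\mathbb E\sup_h|\sum_i(h(p_i)-\mathbb Eh)|\le\sqrt{2\pi}\,\mathbb E\sup_h|\sum_ig_ih(p_i)|$.

Write $\mathcal B=B(0,24)$, $t_{xy}=\big|\|x\|-\|y\|\big|$ and $f_a(\ell)=f(\max\{\ell,a\})$.

For $x,y\in\mathcal B$ and any point $p$, the number $\max\{1,\|x-p\|,\|y-p\|\}$ is within a factor $25$ of $s_p:=\max\{1,\|p\|\}$. Expanding the squared distances in (1) therefore gives

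$$\big|f_1(\|x-p\|)-f_1(\|y-p\|)\big|\le C\,\frac{f(s_p)}{s_p^2}\big(t_{xy}+|\langle x-y,p\rangle|\big).\tag{3}$$

**Lemma 6.** *Let $\|u_i\|\le1$. Suppose that the functions $\phi_i:\mathcal B\to\mathbb R$ satisfy $\phi_i(0)=0$ and*

$$(\phi_i(x)-\phi_i(y))^2\le\omega_i\big(t_{xy}+\langle x-y,u_i\rangle^2\big).$$

*Then $\mathbb E\sup_{x\in\mathcal B}\big(\sum_ig_i\phi_i(x)\big)^2=O(W)$, where $W=\sum_i\omega_i$.*

*Proof.* Compare $X_x=\sum_ig_i\phi_i(x)$ with

$$Y_x=\sqrt W\,\beta(\|x\|)+\Big\langle x,\sum_ig_i\sqrt{\omega_i}\,u_i\Big\rangle,$$

where $\beta$ is an independent standard Brownian motion. Sudakov–Fernique gives $\mathbb E\sup X\le\mathbb E\sup Y=O(\sqrt W)$. Since $X_0=0$ and $X$ is symmetric, $\mathbb E\sup|X|\le2\,\mathbb E\sup X$. Finally, $\sum_i\phi_i(x)^2=O(W)$ on $\mathcal B$, so $\sup|X|$ has variance $O(W)$ by concentration. □

**Lemma 7.** *Suppose that $f\le1$. For any points $q,p_1,\dots,p_k$,*

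$$\mathbb E\sup\Big\{\Big|\sum_ig_if_a(\|x-p_i\|)\Big|:\ a\in8^{\mathbb Z},\ \|x-q\|\le24a\Big\}\le C\sqrt k.$$

*Proof.* Take $q=0$ and define

$$\phi_{i,a}(x)=f_a(\|x-p_i\|)-\begin{cases}f_a(\|x\|)&\text{if }\|p_i\|\le a,\\f(\|p_i\|)&\text{if }\|p_i\|>a.\end{cases}$$

The subtracted terms contribute $f_a(\|x\|)\sum_{\|p_i\|\le a}g_i+\sum_{\|p_i\|>a}g_if(\|p_i\|)$. When the points are ordered by norm, these two sums are a prefix sum and a suffix sum. By Doob's inequality, this contribution has expected supremum $O(\sqrt k)$ in absolute value.

Now fix $a$ and rescale so that $a=1$. Note that $\phi_{i,a}(0)=0$. Points $p_i=0$ have $\phi_{i,a}\equiv0$. For the others, put $u_i=p_i/\|p_i\|$.

If $\|p_i\|>1$, then (3) gives the hypothesis of Lemma 6 with $\omega_i=C/\|p_i\|$.

If $\|p_i\|\le1$, then (1) gives $|\phi_{i,a}|\le C\|p_i\|$ on $\mathcal B$. Combining this with (3), applied to $p_i$ and to $0$, yields

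$$|\phi_{i,a}(x)-\phi_{i,a}(y)|\le C\min\{t_{xy},\|p_i\|\}+C\|p_i\|\,|\langle x-y,u_i\rangle|.$$

So the hypothesis holds with $\omega_i=C\|p_i\|$.

In the original units, the weights are $\omega_{i,a}=C\min\{\|p_i\|/a,\ a/\|p_i\|\}$, and $\sum_{a\in8^{\mathbb Z}}\omega_{i,a}\le C$. Lemma 6 gives

$$\mathbb E\sup_{a,x}\Big(\sum_ig_i\phi_{i,a}(x)\Big)^2\le\sum_a\mathbb E\sup_x\Big(\sum_ig_i\phi_{i,a}(x)\Big)^2\le Ck.\qquad\square$$

**Lemma 8.** *Suppose that $f\le1$ and $m=2^J$. For any points $p_1,\dots,p_m$,*

$$\mathbb E\sup_{x\in\mathbb R^d}\Big|\sum_ig_if(\|x-p_i\|)\Big|\le C\sqrt m.$$

*Proof.* For each $0\le j\le J$, partition the points into $2^j$ groups by repeatedly removing a group of $m2^{-j}$ points of least diameter. Let $Q_j$ contain one point from each group. If $B(x,a)$ contains a set $T$ of $m2^{-j}$ points, the first group that meets $T$ has diameter at most $2a$. So some $q\in Q_j$ satisfies $\|x-q\|\le3a$.

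For $0\le l<j$ and $q\in Q_j$, let $S(q,l)$ index the $\min\{m,m2^{1-l}\}$ points nearest to $q$. Define

$$Z_{j,l,q}=\sup\Big|\sum_{i\in S(q,l)}g_i\big(f_a(\|x-p_i\|)-f_{a'}(\|x-p_i\|)\big)\Big|.$$

The supremum is over $a\le a'$ in $8^{\mathbb Z}$ and $x\in B(q,24a)$ for which at most $m2^{1-j}$ of the coefficients are nonzero. Lemma 7 gives $\mathbb EZ_{j,l,q}\le C\sqrt{m2^{-l}}$. Also, $Z_{j,l,q}$ is $\sqrt{m2^{1-j}}$-Lipschitz in $(g_i)$. There are at most $j2^j$ pairs $(l,q)$, so

$$Y_j:=\max_{l,q}(Z_{j,l,q}-\mathbb EZ_{j,l,q})_+\quad\text{satisfies}\quad\mathbb EY_j=O\big(\sqrt{jm2^{-j}}\big).$$

By continuity, it suffices to consider $x\notin\{p_1,\dots,p_m\}$. Let $a_j$ be the least power of $8$ for which $B(x,a_j)$ contains at least $m2^{-j}$ points. Then $a_0\ge\dots\ge a_J$. Put $F_j=\sum_ig_if_{a_j/8}(\|x-p_i\|)$. No point lies within $a_J/8$ of $x$, so the sum to be bounded is

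$$F_J=F_0+\sum_{j=1}^J(F_j-F_{j-1}).$$

Lemma 7, applied at the single point of $Q_0$, gives $\mathbb E\sup_x|F_0|\le C\sqrt m$.

The $j$-th difference vanishes unless $a_j<a_{j-1}$. In that case, put $a=a_j/8$ and $a'=a_{j-1}/8$, and let $l<j$ be the least index with $a_l=a_{j-1}$. Different such $j$ give different $l$. Choose $q\in Q_j$ with $\|x-q\|\le3a_j=24a\le3a'$.

Only points of $B(x,a')$ contribute to $F_j-F_{j-1}$. By the minimality of $a_{j-1}$, there are fewer than $m2^{1-j}$ of them. Moreover,

$$B(x,a')\subseteq B(q,4a')\subseteq B(x,a_l).$$

The last ball contains at most $m2^{1-l}$ points, because either $l=0$ or $a_l<a_{l-1}$. So all contributing points are indexed by $S(q,l)$, and

$$|F_j-F_{j-1}|\le Z_{j,l,q}\le C\sqrt{m2^{-l}}+Y_j.$$

Thus $|F_J|\le|F_0|+C\sum_{l\ge0}\sqrt{m2^{-l}}+\sum_jY_j$ for every such $x$. Taking the supremum and then the expectation proves the lemma. □

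**Lemma 9.** *There is an $m=O_\alpha(\epsilon^{-\max\{2,\alpha\}})$ with the following property. Draw $p_1,\dots,p_m$ uniformly and independently from $P$, and let $\hat G(x)=\frac1m\sum_if(\|x-p_i\|)$. With probability at least $0.98$, every $x$ with $\hat G(x)\le(1+\epsilon/200)\hat G(o)$ is good.*

*Proof.* If $A=0$, Property 2 implies that either $f\equiv0$ or all points equal $o$. In both cases $\hat G=\bar G$. So assume $A>0$, and take $o=0$.

With probability at least $0.99$, we have $\hat G(0)\le100A$. Averaging the inequality $f(\|x\|)\le2^\alpha\big(f(\|x-p_i\|)+f(\|p_i\|)\big)$ over the sample then shows that each $x$ in the statement has $f(\|x\|)\le KA$, where $K=300\cdot2^\alpha$. Define

$$L=\sup\{\ell:f(\ell)\le KA\}>0,\qquad E=\sup_{\|x\|\le L}\big|(\hat G-\bar G)(x)-(\hat G-\bar G)(0)\big|.$$

Let $m$ be a power of two and $\gamma=m^{-1/\max\{2,\alpha\}}$. We claim that $\mathbb EE\le C\gamma A$.

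If $L=\infty$, then $f\le KA$, and the claim follows from symmetrization and Lemma 8. Otherwise, rescale so that $L=1$. Then $f(1)=KA$ and

$$f(\ell)=f(\min\{\ell,1\})+f_1(\ell)-f(1).$$

The first summand satisfies Properties 1 and 2 and is bounded by $KA$. By symmetrization and Lemma 8, it contributes at most $CA/\sqrt m\le C\gamma A$.

For the second summand, put $\phi_p(x)=f_1(\|x-p\|)-f_1(\|p\|)$. Note that $\mathbb Ef(s_p)\le(K+1)A$. By (3), $|\phi_p|\le Cf(s_p)/s_p$ on $\mathcal B$. So the points with $s_p>1/\gamma$ contribute at most $C\gamma A$ to $\mathbb EE$.

For the remaining points, (3) gives the hypothesis of Lemma 6 with $u_p=p/s_p$ and

$$\omega_p=C\frac{f(s_p)^2}{s_p^2}\le CAf(s_p)s_p^{\alpha-2}\le CAf(s_p)\,\gamma^2m.$$

By symmetrization, Lemma 6 and Jensen's inequality, they contribute at most $\frac Cm\sqrt{m\cdot A^2\gamma^2m}=C\gamma A$. This proves the claim.

Choose $m$ so that $\mathbb EE\le\epsilon A/200$. With probability at least $0.99$, we have $E\le\epsilon A/2$. When both events hold, each $x$ in the statement satisfies

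$$\bar G(x)-A\le\frac{\epsilon}{200}\hat G(0)+E\le\epsilon A.\qquad\square$$

### 3.4 Main result

The core-set theorem of [13] is used to place a good point in the affine span of $O(\epsilon^{-3-\alpha}\log(1/\epsilon))$ samples. Fewer samples suffice, even for the convex hull.

**Theorem 2 (Core-set).** *Let $\kappa=\max\{\alpha,1+\alpha/2\}$. With probability at least $0.9$, the convex hull of $O(2^\alpha(6\alpha/\epsilon)^\kappa)$ independent uniform samples from $P$ contains a $(1+\epsilon)$-approximate solution.*

*Proof.* Put $\nu=\delta/3$. Among the first $\lceil6/\nu\rceil$ samples, let $x_0$ be nearest to $o$, at distance $h$. With probability at least $1-e^{-3}>0.95$, fewer than $\nu n/2$ points have $r_p<h$. Assume this holds. Then at least half of the points have $r_p\ge h$, so $f(h)\le2A$.

Starting from $x=x_0$, process the remaining samples in order. Let $H=\|x-o\|\le h$. Call $p$ *useful* if $\xi_p\ge\nu$ and $D_p\ge h$. When a useful point arrives, move as in Lemma 2 with $\tau=\theta_p$. This keeps $x$ in the convex hull.

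Suppose that $x$ is not good, and put $\Phi=(H/h)^\alpha$. The points that are not useful contribute at most $\nu\bar G(x)+\nu f(h)/2\le2\nu\bar G(x)$ to $\frac1n\sum_pf(D_p)\xi_p$. By Lemma 1, the useful points contribute at least $\nu A$.

For a useful point, Lemma 2 gives

$$\xi_pz_p^{-\alpha}\le2^\alpha\theta_p^2\cdot\theta_p^{\alpha-2}\xi_p^{1-\alpha}\le2^\alpha\theta_p^2\,\nu^{1-\kappa}.$$

The last step uses $\theta_p\le1$ when $\alpha\ge2$, and $\theta_p\ge\sqrt{\xi_p}$ when $\alpha<2$. Also $f(D_p)\le f(h)(D_p/h)^\alpha\le2A\Phi z_p^{-\alpha}$. Combining these bounds,

$$\Phi\cdot\frac1n\sum_{p\text{ useful}}\theta_p^2\ge2^{-\alpha-1}\nu^\kappa.$$

A useful sample multiplies $\Phi$ by at most $(1-\theta_p^2)^{\alpha/2}\le1-\theta_p^2/2$. So until $x$ is good, each sample lowers $\Phi\in[0,1]$ by at least $2^{-\alpha-2}\nu^\kappa$ in conditional expectation. The expected number of samples needed is therefore at most $2^{\alpha+2}\nu^{-\kappa}$. Twenty times this number suffices with probability at least $0.95$. □

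**Theorem 3.** *Let $f$ satisfy Properties 1–3, and let $0<\epsilon\le1$. With probability at least $0.9$, the algorithm of Section 3.1 returns a $(1+\epsilon)$-approximate minimizer of $G$. It reads $O_\alpha(\epsilon^{-\max\{2,\alpha\}})$ points and runs in time*

$$O_\alpha\big(d\,\epsilon^{-\max\{2,\alpha\}}+2^{O(\alpha/\epsilon)}\big).$$

*Proof.* Take $m$ from Lemma 9 and put $\eta=\epsilon/(1000\alpha)$. We use the sparse embedding of Clarkson and Woodruff [6], with the following guarantee from [15]. Let $\Pi$ have $O(k^2/\eta^2)$ rows, and let each column contain one random sign in a uniformly random row. For any fixed subspace of dimension at most $k$, with probability at least $0.99$, every vector $v$ in it satisfies

$$(1-\eta)\|v\|\le\|\Pi v\|\le(1+\eta)\|v\|.$$

Apply this with $k=m+1$ to the linear span of the sample and $o$. Run Lemma 5 on the points $\Pi p_i$ with accuracy $\epsilon/1000$. It returns a point $\sum_i\lambda_i\Pi p_i$, and we output $x=\sum_i\lambda_ip_i$. Comparing $\Pi x$ with $\Pi o$ and using Property 2 gives

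$$\hat G(x)\le\Big(\frac{1+\eta}{1-\eta}\Big)^\alpha\Big(1+\frac\epsilon{1000}\Big)\hat G(o)\le\Big(1+\frac\epsilon{200}\Big)\hat G(o).$$

So $x$ is good by Lemma 9. The total failure probability is at most $0.04$.

Each sampled coordinate is handled $O(1)$ times, which costs $O(md)$. The remaining work is $O_\alpha(\mathrm{poly}(m/\eta)\,2^{O(\alpha/\epsilon)})=O_\alpha(2^{O(\alpha/\epsilon)})$. □

### 3.5 Lower bounds

We use randomized Gap-ETH [10,14] in its standard bounded-occurrence form. It concerns 3-CNF formulas with $N/3$ clauses of three literals, in which each variable occurs a bounded number of times. It asserts that, for some constants $c_0,\gamma_0>0$, no $O(2^{c_0N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. Part (c) below is accordingly stated in the bit model.

**Theorem 4.** *Fix $\alpha\ge1$. Each of the following holds for some cost $f$ of degree $\alpha$. In (a) and (b), $\epsilon$ is sufficiently small. Algorithms are required to succeed with probability $2/3$.*

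*(a) On some input, $\Omega_\alpha(\epsilon^{-\max\{\alpha,1+\alpha/2\}})$ uniform samples are needed for their affine span to contain a good point with probability above $0.1$.*

*(b) For every $d\ge2$, every $(1+\epsilon)$-approximation algorithm reads $\Omega_\alpha(d\epsilon^{-\max\{2,\alpha\}})$ coordinates on some input. For $\alpha=2$, this holds with $f=f_{truth}$.*

*(c) Under Gap-ETH, there is no approximation scheme with running time $2^{c\alpha/\epsilon}$ times a polynomial in the input size, where $c>0$ is independent of $\alpha$. For $\alpha\ge2$, this holds with $f(\ell)=\min\{\ell^\alpha,1\}$.*

*Proof.* We use four constructions. Write $\mathbf e_i$ for the coordinate vectors.

**Parts (a) and (b) for $\alpha\ge2$.** As in [8], we hide a rare distant point. Let $f(\ell)=\max\{1,\ell^\alpha\}$, $n=\lfloor(4\epsilon)^{-\alpha}\rfloor$ and $R=n^{1/\alpha}$. One point, at a random index, equals $Rv$ for a uniformly random $v\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. All other points are $0$.

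We have $G(v)\le2n-1-n/R$, whereas $G(x)\ge2n-1$ whenever $\langle x,v\rangle\le0$. Since $n/R\ge4\epsilon n$, every good point has $\langle x,v\rangle>0$.

A sample of at most $n/10$ points contains only zeros with probability at least $0.9$, which proves (a). An algorithm reading $t$ coordinates finds the nonzero entry with probability at most $t/(nd)$. If it does not, it succeeds with probability at most $1/2$. This proves (b).

**Part (a) for $\alpha<2$.** Use the same $f$, with $k=\lfloor(32\epsilon)^{-\alpha/2}\rfloor$ and $R=k^{1/\alpha}$. For large $N$, take the points $p_i=\mathbf e_0+R\mathbf e_i$ for $1\le i\le N$, together with $(k-1)N$ copies of $0$. Then $G(\mathbf e_0)=(2k-1)N$.

With probability at least $0.9$, a sample of size at most $kR^2/10=\Theta(\epsilon^{-1-\alpha/2})$ has at most $R^2$ nonzero points. Let $x=\sum_i\lambda_ip_i$ be in their linear span, and put $t=\sum_i\lambda_i$. By Cauchy–Schwarz, each unsampled $p_j$ satisfies

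$$\|x-p_j\|^2=R^2+(1-t)^2+R^2\sum_i\lambda_i^2\ge R^2+(1-t)^2+t^2\ge R^2+\tfrac12.$$

Its cost is therefore at least $k(1+1/(6R^2))$. For large $N$, this gives $G(x)-G(\mathbf e_0)\ge kN/(8R^2)\ge4\epsilon kN$. So $x$ is not good.

**Part (b) for $\alpha\le2$.** Let $f(\ell)=f_{truth}(\ell^{\alpha/2})$, which equals $1+\alpha\ln\ell$ for $\ell\ge1$. Let $L$ be a large absolute constant, let $0<\gamma\le1/2$, and choose a hidden uniform sign $s$.

Draw the input points independently as $p=L(u,10\zeta)$. Here $u$ is a uniform sign. Given $u$, the $d-1$ entries of $\zeta$ are independent bits with mean $(1-su\gamma)/(16(d-1))$. Put $F(x)=\mathbb Ef(\|x-p\|)$.

Given either value of $u$, we have $\Pr[\zeta\ne0]\le\mathbb E\|\zeta\|^2\le1/8$. Hence $F(L\mathbf e_1)\le\frac9{16}\alpha\ln L+3\alpha$. A point at distance more than $L/2$ from both $\pm L\mathbf e_1$ has $F\ge\frac78\alpha\ln(L/2)$. For large $L$, every $(1+2\epsilon)$-approximate minimizer of $F$ is therefore within $L/2$ of one of $\pm L\mathbf e_1$.

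We show that it must be near $sL\mathbf e_1$. By symmetry, take $s=1$. Suppose that $\|x+L\mathbf e_1\|\le L/2$, and let $\bar x$ be $x$ with its first coordinate negated. Let $\pi_\pm$ be the law of $\zeta$ given $u=\pm1$. Then

$$F(x)-F(\bar x)=\tfrac12\sum_\zeta\big(\pi_+(\zeta)-\pi_-(\zeta)\big)T_\zeta,$$

where $T_\zeta=f(\|x-L(1,10\zeta)\|)-f(\|x-L(-1,10\zeta)\|)$.

We have $T_0\ge\alpha\ln3$. For $\zeta\ne0$, both distances are at least $9.5L$ and they differ by at most $2L$, so $|T_\zeta|\le\alpha/4$. The mean value theorem gives $\pi_+(0)-\pi_-(0)\ge7\gamma/64$. Coupling the entries gives $\sum_\zeta|\pi_+(\zeta)-\pi_-(\zeta)|\le\gamma/4$. Together these yield $F(x)-F(\bar x)\ge\alpha\gamma/40$. Since $\min F=O(\alpha)$, taking $\gamma$ to be a large constant times $\epsilon$ excludes $x$.

The distribution has finite support. For large $n$, with probability at least $0.99$, all empirical frequencies are within a factor $1\pm\epsilon/10$ of their means. Every good point is then a $(1+2\epsilon)$-approximate minimizer of $F$, and its first coordinate reveals $s$.

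Give the algorithm all the signs $u$, which are independent of $s$. Each new entry it reads adds $O(\gamma^2/d)$ to the Kullback–Leibler divergence between its transcripts under $s=1$ and $s=-1$. By the chain rule and Pinsker's inequality, it must read $\Omega(d/\gamma^2)=\Omega(d/\epsilon^2)$ entries.

**Part (c).** Let $f(\ell)=\min\{\ell^\alpha,1\}$ for $\alpha\ge2$, and $f(\ell)=1-\frac\alpha2(1-\ell^2)_+$ for $\alpha<2$. Both have degree $\alpha$ and satisfy

$$f(\ell)\ge1-\tfrac\alpha2(1-\ell^2)_+,\qquad f(\sqrt{1-t})=1-\tfrac\alpha2t+O_\alpha(t^2)\ \text{ as }t\downarrow0.\tag{4}$$

Given a formula, build the usual graph on its $N$ literal occurrences, joining two of them if they share a clause or contradict each other. Its maximum degree is at most a constant $\Delta$, which we take to be a perfect square. Its independence number $I$ is $N/3$ in the satisfiable case, and at most $(1-\gamma_0)N/3$ in the other case.

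Orient the edges. Let $v_i$ be the signed incidence vector of vertex $i$, padded with ones in private coordinates so that $\|v_i\|^2=\Delta$. For $i\ne j$, the product $\langle v_i,v_j\rangle$ is $-1$ on edges and $0$ otherwise. Take the rational points

$$p_i=\Big(1-\frac1{4\Delta N}\Big)\frac{v_i}{\sqrt\Delta}.$$

They satisfy $\|p_i\|^2=1-\beta$, where $1/(4\Delta N)\le\beta\le1/(2\Delta N)$.

Let $S$ be a nonempty vertex set spanning $e(S)$ edges. The sum $\sum_{i\in S}(1-\|x-p_i\|^2)$ is maximized at the centroid, where it equals

$$\beta|S|+(1-\beta)\Big(1-\frac{2e(S)}{\Delta|S|}\Big)\le1-\beta+\beta\big(|S|-e(S)\big)\le1-\beta+\beta I.$$

Put $\Gamma(x)=\sum_i(1-\|x-p_i\|^2)_+$ and $\Gamma_0=1-\beta+\beta(1-\gamma_0)N/3$. In the unsatisfiable case, the bound above gives $\Gamma(x)\le\Gamma_0$ for all $x$.

In the satisfiable case, let $y$ be the centroid of an independent set of size $N/3$. All its members have the same value $1-\|y-p_i\|^2=O(1/N)$, and these values sum to $1-\beta+\beta N/3$. By (4),

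$$G(y)\le N-\frac\alpha2\Gamma_0-\frac{\alpha\gamma_0}{24\Delta}+O_\alpha(1/N).$$

Set $\epsilon=\alpha\gamma_0/(48\Delta N)$. Since $G\le N$, for large $N$ every good $x$ has $G(x)<N-\frac\alpha2\Gamma_0$. By (4), it then has $\Gamma(x)>\Gamma_0$.

Evaluating $\Gamma$ at the output therefore distinguishes the two cases in time $2^{48c\Delta N/\gamma_0}\mathrm{poly}(N)$. This contradicts Gap-ETH when $c<c_0\gamma_0/(48\Delta)$. □
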